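\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\dil}{\mathrm{dil}}
\newcommand{\blank}{\bot}

\title{Optimality of Linear Sketching\\ for Sparse Inputs and Simple Graph Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a streaming algorithm which tolerates deletions can be replaced by a linear sketch, even if it is correct only on streams that are far shorter than the dimension. For inputs of $\ell_1$-norm at most $k$, a $c$-bit algorithm for streams of length $\poly(k,c)$ yields an integer linear sketch with $c+1$ rows and entries bounded by $\poly(k,c)$. The earlier equivalences~\cite{LNW14,AHLW16,HLY19,JLY26} need streams of length at least polynomial in the dimension.

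We then remove the need for multiplicities. If a problem on sets is invariant under a group whose orbits have size at least $\poly(k,c)$, the algorithm only has to be correct on streams in which each item is inserted at most once and deleted at most once. Without symmetry this is false, by a separation of Kallaugher and Price~\cite{KP20}. In particular, a graph problem that ignores labels and isolated vertices can be solved in polylogarithmic space on dynamic streams of simple graphs if and only if it has a linear sketch of polylogarithmic size.
\end{abstract}

\section{Introduction}

The standard way to process a data stream with deletions is to maintain a linear function of its frequency vector. This is how frequency moments are estimated~\cite{AMS99} and how connectivity is decided in dynamic graphs~\cite{AGM12}. A sequence of works gives an explanation: a small-space algorithm which is correct on sufficiently many streams can be converted into a small linear sketch. For vectors in $n$ dimensions, this was first shown for streams of length at least doubly exponential in $n$~\cite{LNW14,AHLW16}. Hosseini, Lovett and Yaroslavtsev~\cite{HLY19} reduced the length to about $n^2$ for modular updates, and Jiang, Liu and Yu~\cite{JLY26} obtained polynomial length for integer updates.

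Two assumptions keep these theorems away from the streams that algorithms are designed for. The first is that the stream is longer than the dimension. When the items are strings, records or high-dimensional points, the dimension can be exponential in the size of the data. The second is that the algorithm accepts the insertion of an item which is already present. An algorithm for dynamic sets or dynamic graphs never has to do this, and Kallaugher and Price~\cite{KP20} showed that dropping the requirement can save an exponential amount of space.

In this paper we remove the first assumption for all problems, and the second for all problems with enough symmetry.

\paragraph{Sketching for sparse inputs.}
A \emph{stream} is a sequence of insertions $+e$ and deletions $-e$ of items $e\in[n]$. Its \emph{sum} is the resulting vector in $\Z^n$. It is \emph{strict} if the sum of every prefix is nonnegative. A \emph{problem} consists of a finite set $X\subset\Z^n$ of inputs and, for each input, a subset of valid answers from some finite set. This covers approximation, search and promise problems. The problem has \emph{weight} $k$ if $\|x\|_1\le k$ for all $x\in X$.

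An algorithm has to be correct only on streams whose sum is in $X$. Its space is the number of bits it keeps between updates. As in~\cite{HLY19}, neither computation nor access to a random string is charged, for algorithms or for sketches.

\begin{definition}[Linear sketch]
A \emph{linear sketch} with $d$ rows is a distribution over pairs $(M,\dec)$, where $M\in\Z^{d\times n}$ and $\dec$ maps $\Z^d$ to answers. It has success probability $q$ if
$$
\Pr\left[\dec(Mx)\text{ is valid for }x\right]\ge q\qquad\forall x\in X.
$$
\end{definition}

Throughout, $k,c\ge1$ are integers and $\eps\in(0,1)$. None of the polynomials below depends on $n$.

\begin{theorem}\label{thm:sparse}
There is $L=\poly(k,c,1/\eps)$ for which the following holds. Suppose that a $c$-bit streaming algorithm solves a problem of weight $k$ with probability $q$ on every stream of length at most $L$. Then the problem has a linear sketch with $c+1$ rows, entries of absolute value $O(k^2c/\eps^2)$, and success probability $q-\eps$. If all inputs are nonnegative, correctness on strict streams suffices.
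\end{theorem}

The sketch occupies $O(c\log(2kc/\eps))$ bits. By storing its counters modulo a large enough integer, it can be maintained in this space on streams of any length.

\paragraph{Streams without multiplicities.}
Call a stream \emph{simple} if each item is inserted at most once, and is deleted at most once and only after its insertion. Every algorithm for dynamic sets must handle simple streams.

\begin{definition}[Invariant problem]
Let $G$ be a group of permutations of $[n]$. A problem is \emph{$G$-invariant} if for each $\pi\in G$ we have $\pi X=X$, and there is a map, depending only on $\pi$, which turns valid answers for $\pi x$ into valid answers for $x$.
\end{definition}

\begin{theorem}\label{thm:simple}
There is $L^*=\poly(k,c,1/\eps)$ for which the following holds. Consider a $G$-invariant problem of weight $k$ with $X\subseteq\{0,1\}^n$, where every orbit of $G$ on $[n]$ has size at least $L^*$. Suppose that a $c$-bit streaming algorithm solves it with probability $q$ on every simple stream of length at most $L^*$. Then the conclusion of Theorem~\ref{thm:sparse} holds.
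\end{theorem}

For example, Theorem~\ref{thm:simple} applies to every translation-invariant problem on sets of $k$ points in the Hamming cube $\{0,1\}^d$, once $d$ exceeds a constant times $\log(2kc/\eps)$. Estimating the diameter, the cost of a minimum spanning tree or the cost of a clustering are such problems. Both the stream length and the orbit size have to grow polynomially; see Remark~\ref{rem:needed}.

\paragraph{Dynamic graph streams.}
By a \emph{graph problem} we mean a problem on finite simple graphs which is invariant under relabeling vertices and is unaffected by adding isolated vertices. Approximate matching, maximum cut, subgraph counting and bipartiteness are examples. In a \emph{dynamic graph stream}, every prefix describes a simple graph.

\begin{corollary}\label{cor:graph}
There is an absolute constant $C$ for which the following holds. Suppose that $S(N,m)\ge1$ bits suffice to solve a graph problem with probability $0.9$ on dynamic graph streams with $N$ vertices and at most $m$ final edges. Then, on graphs with $n\ge2$ vertices and at most $m\le n^2$ edges, the problem has a linear sketch with $S(n^C,m)+1$ rows, entries of $O(\log n)$ bits, and success probability $0.8$.
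\end{corollary}

No bound on the density of the $n$-vertex graph is needed. Thus the graph problems with polylogarithmic streaming space are exactly those with polylogarithmic linear sketches, and the same holds for space $n^{o(1)}$.

\paragraph{Extension to updates modulo $p$.}
In the modular model a stream represents its sum modulo $p$. A problem with inputs in $\Z_p^n$ has weight $k$ if each input has an integer representative of $\ell_1$-norm at most $k$.

\begin{theorem}\label{thm:modp}
Theorem~\ref{thm:sparse} holds for updates modulo any integer $p\ge2$, with the same $L$ and with a sketch consisting of $c+1$ linear functions over $\Z_p$.
\end{theorem}

For XOR streams, $c$ bits of memory can therefore be replaced by $c+1$ parities.

\paragraph{Techniques.}
The proof in~\cite{HLY19} feeds the algorithm random vectors until their sum mixes in the whole group. This touches all $n$ coordinates, and touches each of them many times. We keep the idea of feeding random vectors, but apply it only to small sets of items. There are three steps.

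The first step finds linear relations. Suppose that we repeatedly insert random subsets of $d$ items, and let $\mu$ be the distribution of their sum given the current state. The conditional entropy of the sum never decreases, and it grows only logarithmically. So at a typical time, subsets that lead to the same next state translate $\mu$ in nearly the same way. By the pigeonhole principle, every $c+2$ coordinates then support a nonzero $\{-1,0,1\}$-vector under which $\mu$ is almost invariant.

The second step shrinks the universe. We sample a pool of $\poly(k,c)$ items from the marginal of the input distribution. The stream is divided into slots, and each item of the input is hashed to a slot. There it is mixed with pool items and with fresh decoys. The first step expresses the item as a combination of pool items, and the decoys make the state at the end of the slot almost independent of the item. All of these states can therefore be sampled before the input is known. This defines a linear map from $\Z^n$ to vectors on the pool. Applying the first step once more, to the entire pool, leaves $c+1$ coordinates.

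The third step removes multiplicities. A strict stream whose sum is a set can be rewritten into an insertion-only stream, by exchanging adjacent updates and cancelling adjacent pairs $+e,-e$. We dilute the stream with many independent random copies of each rewriting step, each shown either before or after it is applied. An algorithm with little memory cannot tell whether the real step has been applied. Hence it behaves in the same way on the diluted original stream and on the diluted insertion-only stream. By symmetry the copies almost never share an item, so the second stream is simple and the algorithm has to be correct on it.

\paragraph{Lower bounds from simultaneous communication.}
Linear sketches can be added, so they give protocols in the simultaneous message model with any number of players. Our results carry lower bounds from that model to dynamic graph streams.

Here is one case. Fix a connected graph $H$ with at least two edges and fractional vertex cover number $\alpha$. Consider the problem of distinguishing no copies of $H$ from at least $T$ copies, in graphs with at most $m$ edges, $O(m)$ vertices and degree bounded by a suitable constant. Here $T$ is at most a small constant times $m$. Kallaugher, Kapralov and Price~\cite{KKP18} proved that linear sketches for this problem need $\Omega(m/T^{1/\alpha})$ bits, and that this is tight up to polylogarithmic factors. They pointed out that their bound does not exclude algorithms which rely on every prefix being a valid graph. We exclude such algorithms when the number of vertices is a large polynomial in $m$.

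\begin{corollary}\label{cor:count}
On dynamic graph streams with $m^{C'}$ vertices, for a large enough constant $C'$, distinguishing no copies of $H$ from at least $T$ copies in a bounded-degree final graph with at most $m$ edges requires $\Omega\big(m/(T^{1/\alpha}\log m)\big)$ bits.
\end{corollary}

\paragraph{Previous work.}
Li, Nguyen and Woodruff~\cite{LNW14}, building on Ganguly~\cite{Gan08}, proved the first general equivalence for randomized algorithms. Ai, Hu, Li and Woodruff~\cite{AHLW16} extended it to strict streams. Kannan, Mossel, Sanyal and Yaroslavtsev~\cite{KMSY18} raised the question for short XOR streams, and~\cite{HLY19} obtained sketches of dimension $O(c)$ over $\Z_p$ from streams of length $O(n^2\log p)$.

The result closest to Theorem~\ref{thm:sparse} is that of~\cite{JLY26}, for integer streams of length polynomial in $n$. Their sketches can be smaller than ours by a logarithmic factor, for instance for smooth approximation problems. What is new in Theorem~\ref{thm:sparse} is that $n$ plays no role.

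On the negative side, Jayaram and Woodruff~\cite{JW18} and Kallaugher and Price~\cite{KP20} separated streaming from sketching when deletions or intermediate values are restricted. The latter paper also gives equivalences for deterministic algorithms. We know of no earlier general equivalence for streams whose prefixes all lie in $\{0,1\}^n$.

Several of our ingredients are familiar. Reading linear relations off collisions of states goes back to~\cite{Gan08,LNW14} and is made explicit in~\cite{KP20}. Passing to a maximal set that supports no $\{-1,0,1\}$-relation is the usual argument with dissociated sets~\cite{Cha02}, which~\cite{HLY19} apply on the Fourier side. Deducing near-invariance from a small entropy increment is classical for random walks~\cite{KV83}.

Our reductions are non-uniform, and the polynomials have large degree. Because Corollary~\ref{cor:graph} increases the number of vertices polynomially, it preserves bounds stated in terms of the number of final edges, but says nothing about semi-streaming algorithms. That regime remains open.

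\section{Sketching for sparse vectors}\label{sec:sparse}

\subsection{Model}

We write $\chi_e$ for the $e$-th unit vector and $\Delta(\cdot,\cdot)$ for total variation distance. Logarithms are in base two.

\paragraph{Programs.}
From now on a stream may also contain blanks $\blank$, which do not affect its sum. Insertions, deletions and blanks are called \emph{letters}. A \emph{deterministic program} of space $c$ and length $L$ has $2^c$ states, a start state, a transition function for each of the $L$ positions, and an output function. A \emph{program} is a distribution over deterministic programs. Shorter streams are padded with blanks. A $c$-bit streaming algorithm gives a program of space $c$ and of any length, which ignores blanks.

\paragraph{Batches.}
A \emph{batch} is a multiset of letters, written in a fixed canonical order and padded with blanks to a prescribed length. The state after a batch depends only on the preceding state and on the multiset. The batch of a vector $v\in\Z^n$ has $|v_e|$ letters for each item $e$, with the sign of $v_e$. A stream made of such batches is strict if its sum is nonnegative at the end of each batch.

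For a tuple $Q\in[n]^d$, possibly with repetitions, and for $y\in\Z^d$, we put
$$
Q(y)=\sum_{i=1}^d y_i\chi_{Q_i}.
$$

\paragraph{Simulation theorem.}
The following statement implies Theorem~\ref{thm:sparse}.

\begin{theorem}\label{thm:main}
Let $r=\lceil100k^2(c+1)/\eps^2\rceil$. There is $L=L(k,c,\eps)=O(r^{12}\log r)$ for which the following holds. If a program of space $c$ solves a problem of weight $k$ with probability $q$ on every stream of length $L$, then the problem has a linear sketch with $c+1$ rows, entries in $[-r,r]$, and success probability $q-\eps$. If all inputs are nonnegative, correctness on strict streams suffices.
\end{theorem}

\subsection{Three lemmas}

The first two lemmas are standard.

\begin{lemma}\label{lem:hide}
Let $X_1,\ldots,X_m$ be independent, and let $S$ be a random variable with at most $2^c$ values. Let $\delta_i$ be the distance between the law of $(X_i,S)$ and the product of its marginals. Then $\frac1m\sum_i\delta_i\le\sqrt{c/m}$. In particular, if the joint law is invariant under permuting the $X_i$, then $\delta_1\le\sqrt{c/m}$.
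\end{lemma}

\begin{proof}
By independence, $\sum_iI(X_i;S)\le I(X_1,\ldots,X_m;S)\le c$. Pinsker's inequality gives $\delta_i\le\sqrt{I(X_i;S)}$, and the square root is concave.
\end{proof}

A \emph{chain} with kernels $\kappa_1,\ldots,\kappa_m$ starts from a fixed state $s_0$. In step $t$ it draws a \emph{record} from the distribution $\kappa_t(s_{t-1})$, and this record determines $s_t$.

\begin{lemma}\label{lem:chain}
For two chains with the same start state and with kernels $\kappa_t$ and $\kappa_t'$, the distance between their sequences of records is at most
$$
\sum_{t=1}^m\E\,\Delta\big(\kappa_t(s_{t-1}),\kappa_t'(s_{t-1})\big),
$$
where $s_{t-1}$ is distributed as in the first chain.
\end{lemma}

\begin{proof}
Consider the chain that uses $\kappa$ in the first $t$ steps and $\kappa'$ afterwards. The $t$-th term bounds the distance between the chains for $t-1$ and $t$.
\end{proof}

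The third lemma is our source of linearity. Fix $\eta\in(0,1)$ and let $\mu$ be a distribution on $\Z^d$. A \emph{period} of $\mu$ is a vector $v\in\{-1,0,1\}^d$ with $\Delta(\mu,\mu+v)\le\eta$. The negative of a period is a period, and translating by a sum of $\ell$ periods moves $\mu$ by at most $\ell\eta$. A set of coordinates is \emph{free} if no nonzero period is supported in it. We call $\mu$ \emph{rich} if every free set has at most $c+1$ elements.

Let $T(d,\eta)$ be the least positive integer $T$ with $16d\log(T+1)\le\eta^4T$.

\begin{lemma}\label{lem:period}
Let $T=T(d,\eta)$ and let $y_1,\ldots,y_T\in\{0,1\}^d$ be independent and uniform. Let $s_0$ be fixed and let $s_t=f_t(s_{t-1},y_t)$, where each $f_t$ takes at most $2^c$ values. Let $\mu_{t,s}$ be the law of $Y_t=y_1+\cdots+y_t$ given $s_t=s$. If $\tau$ is uniform in $\{0,\ldots,T-1\}$ and independent of the $y_t$, then $\mu_{\tau,s_\tau}$ is rich with probability at least $1-\eta$.
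\end{lemma}

\begin{proof}
Given $(s_t,y_{t+1})$, the law of $Y_{t+1}$ is $\mu_{t,s_t}+y_{t+1}$. Hence $H(Y_{t+1}\mid s_t,y_{t+1})=H(Y_t\mid s_t)$. Since $s_{t+1}$ is a function of $(s_t,y_{t+1})$,
\begin{align*}
H(Y_{t+1}\mid s_{t+1})-H(Y_t\mid s_t)
&=I(Y_{t+1};s_t,y_{t+1}\mid s_{t+1})\\
&=\E\,\mathrm{KL}\big(\mu_{t,s_t}+y_{t+1}\,\big\|\,\mu_{t+1,s_{t+1}}\big).
\end{align*}
The sum over $t=0,\ldots,T-1$ is $H(Y_T\mid s_T)\le d\log(T+1)$. By Pinsker's inequality and concavity,
$$
\E\,\Delta\big(\mu_{\tau,s_\tau}+y_{\tau+1},\ \mu_{\tau+1,s_{\tau+1}}\big)\le\sqrt{d\log(T+1)/T}\le\eta^2/4.
$$
So with probability at least $1-\eta$ over $(\tau,s_\tau)$, the average of this distance over $y_{\tau+1}$ is at most $\eta/4$. Fix such a pair and write $\mu=\mu_{\tau,s_\tau}$.

The distance is at most $\eta/2$ for at least half of the values of $y_{\tau+1}$. Among these, a set $A$ of at least $2^{d-c-1}$ values lead to the same next state. By the triangle inequality, $y-y'$ is a period of $\mu$ for all $y,y'\in A$. Let $J$ be any set of $c+2$ coordinates. There are only $2^{d-c-2}$ patterns outside $J$, so two distinct elements of $A$ agree outside $J$. Their difference shows that $J$ is not free.
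\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

There are finitely many matrices with $c+1$ rows and entries in $[-r,r]$, and only finitely many values of a decoder matter. By the minimax theorem, it is enough to fix a distribution $D$ on $X$ and construct a random sketch which succeeds with probability $q-\eps$ on $x\sim D$.

Every input has at most $k$ nonzero coordinates. Hence there is a distribution $\nu$ on $[n]$ with
\begin{equation}\label{eq:nu}
\Pr_{x\sim D}[x_e\ne0]\le k\,\nu(e)\qquad\forall e\in[n].
\end{equation}
Set $\eta=r^{-2}$, $T=T(2r,\eta)$ and $T'=T(r^2,\eta)$. The \emph{pool} $P=(P_1,\ldots,P_r)$ consists of $r$ groups, each a tuple of $r$ items. All $r^2$ items are drawn independently from $\nu$. For $z\in\Z^r$ and $a\in[r]$, let $z^{(a)}\in\Z^{r^2}$ be the vector which equals $z$ on group $a$ and vanishes elsewhere.

\paragraph{Slots.}
Given the pool, a \emph{slot with parameters} $(e,j)$, where $e\in[n]$ and $|j|\le k$, is the following random piece of stream.
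\begin{enumerate}
\item Choose a group $a\in[r]$ uniformly, and decoys $d_2,\ldots,d_r$ from $\nu$. Let
$$
Q=(P_a,e,d_2,\ldots,d_r)\in[n]^{2r}.
$$
\item Choose $\tau\in\{0,\ldots,T-1\}$ and $y_1,\ldots,y_\tau\in\{0,1\}^{2r}$ uniformly. Write the batches of $Q(y_1),\ldots,Q(y_\tau)$ and then $T-\tau$ empty batches, each of length $2r$. Let $Y=y_1+\cdots+y_\tau$.
\item Choose $z\in[r^2]^r$ uniformly. Write the batch of $Q\big((z,j,0^{r-1})-Y\big)$, with length $r^3+k+2rT$.
\end{enumerate}
All choices are independent. The sum of the slot is $P_a(z)+j\chi_e$. A \emph{null slot} has parameters $(e,0)$ for a fresh $e\sim\nu$.

\paragraph{The stream.}
Given $x$, sample $P$ and a uniform function $h:[n]\to[r]$. With probability at most $k^2/r$, the function $h$ is not injective on the support of $x$; in that case the stream is just the batch of $x$. Otherwise it has two phases.

The first phase consists of $r$ slots. Slot $t$ has parameters $(e,x_e)$ if $t=h(e)$ for some $e$ in the support of $x$, and is null otherwise. Let $a_t,z_t$ be the choices made in slot $t$, and let $u=\sum_tz_t^{(a_t)}$. The sum of the first phase is $x+P(u)$.

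In the second phase, choose $\tau'\in\{0,\ldots,T'-1\}$ and $y_1',\ldots,y_{\tau'}'\in\{0,1\}^{r^2}$ uniformly, and let $Y'=\sum_iy_i'$. Write the batches of $P(y_1'),\ldots,P(y_{\tau'}')$ and then $T'-\tau'$ empty batches, each of length $r^2$. End with the batch of $-P(u+Y')$, with length $r^4+r^2T'$.

The stream has sum $x$, and it is strict if $x\ge0$. Its length $L$ is $O(r^{12}\log r)$, because $T=O(r^9\log r)$ and $T'=O(r^{10}\log r)$. It is independent of the randomness of the program, so the program answers correctly with probability at least $q$.

From now on we fix a deterministic program. We construct a sketch such that the pair consisting of $x$ and the output of the sketch is within distance $\eps$ of the pair consisting of $x$ and the output of the program on this stream. Averaging over the program then proves the theorem.

\paragraph{Analysis of one slot.}
Suppose that the program enters slot $t$ in state $s$ and leaves it in state $s'$. The \emph{record} of the slot is $(a,z,s')$. Let $\kappa_t(s,P,e,j)$ be its law when the parameters are $(e,j)$. Its law in a null slot is
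$$
\kappa_t(s,P)=\E_{e\sim\nu}\kappa_t(s,P,e,0).
$$
We first show that the decoys hide $e$.

\begin{claim}\label{cl:mask}
For all $t,s,P$ we have $\E_{e\sim\nu}\Delta\big(\kappa_t(s,P,e,0),\kappa_t(s,P)\big)\le\sqrt{c/r}$.
\end{claim}

\begin{proof}
Condition on $(a,z)$, which is independent of $e$. The items $e,d_2,\ldots,d_r$ are independent samples from $\nu$. When $j=0$, permuting them together with the corresponding coordinates of the $y_i$ changes none of the batches. So their joint law with $s'$ is symmetric, and Lemma~\ref{lem:hide} applies.
\end{proof}

Next we express $e$ in terms of the pool. Let $\bar s$ be the state after the first $\tau$ batches of the slot, and let $\mu$ be the law of $Y$ given $(s,Q,\tau,\bar s)$. If $\mu$ has a period of the form $(g,1,0^{r-1})$, with $g\in\{-1,0,1\}^r$, the \emph{relation} of the slot is the lexicographically first such $g$. Otherwise the slot \emph{fails}, and its relation is $g=0$. Let $\phi_t(s,P,e)$ be the probability of failure. It does not depend on $j$.

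\begin{claim}\label{cl:shift}
Let $|j|\le k$, and let $(a,z,s')$ and $g$ be the record and the relation of a slot with parameters $(e,0)$. Then the law of $(a,z+jg,s')$ is within distance $\phi_t(s,P,e)+k\eta+k/r$ of $\kappa_t(s,P,e,j)$.
\end{claim}

\begin{proof}
The law of $(a,Q,\tau,\bar s)$ does not depend on $j$. Condition on a value for which the slot does not fail. Then $g$ is fixed, $Y$ has law $\mu$, and $z$ is uniform and independent of $Y$. With parameters $(e,j)$ the record is
$$
\Big(a,\ z,\ \Psi\big((z,j,0^{r-1})-Y\big)\Big),
$$
for a function $\Psi$ which does not depend on $j$. Replace $z$ by $z+jg$ and $Y$ by $Y+j(g,1,0^{r-1})$. The first replacement moves the law by at most $r\cdot k/r^2$, and the second by at most $k\eta$. The expression becomes
$$
\Big(a,\ z+jg,\ \Psi\big((z,0,0^{r-1})-Y\big)\Big),
$$
which is the triple in the claim.
\end{proof}

A \emph{null run} is a run of the program on $r$ null slots with a common pool.

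\begin{claim}\label{cl:fail}
Let $P$ be a random pool, let $s$ be the state before slot $t$ in a null run with pool $P$, and let $e\sim\nu$ be independent of both. Then
$$
\E\,\phi_t(s,P,e)\le\sqrt{c/r}+\eta+\frac{c+1}{r+1}.
$$
\end{claim}

\begin{proof}
Failure depends on the pool and on $a$ only through $P_a$. The $r$ groups are independent and $a$ is uniform. By Lemma~\ref{lem:hide}, at a cost of $\sqrt{c/r}$ we may replace $P_a$ by a sample from $\nu^r$ which is independent of $s$.

Now the $2r$ entries of $Q$ are independent samples from $\nu$, and they are independent of $s$. Permuting the entries of $Q$ preserves the law of $(\tau,\bar s)$ and permutes the coordinates of $\mu$. So the law of the random distribution $\mu$ is invariant under permutations of the coordinates.

Call $i\in[r+1]$ \emph{isolated} if every period of $\mu$ supported in $[r+1]$ vanishes at $i$. The slot fails exactly when $r+1$ is isolated. The isolated coordinates form a free set. By Lemma~\ref{lem:period}, applied for each $(s,Q)$, there are at most $c+1$ of them except with probability $\eta$. By symmetry, the probability that $r+1$ is isolated equals the expected fraction of isolated coordinates, which is at most $\eta+(c+1)/(r+1)$.
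\end{proof}

\paragraph{The sketch.}
The following choices are made without knowing $x$.
\begin{enumerate}
\item Sample $P$, $h$, and the records $(a_t,z_t,s_t)_{t\le r}$ of a null run. Let $u_0=\sum_tz_t^{(a_t)}$.
\item Independently for each $e\in[n]$, do the following. Put $t=h(e)$, and consider slot $t$ entered in state $s_{t-1}$ with parameters $(e,0)$. Sample $g_e$ from the law of its relation, conditioned on its record being $(a_t,z_t,s_t)$. If this record has probability zero, let $g_e=0$. Let $R\in\Z^{r^2\times n}$ be the matrix whose column $e$ is $g_e^{(a_{h(e)})}$.
\item Starting from $s_r$, sample the second phase up to its last batch. This gives $\tau'$, $Y'$, and the state $s^*$ after the first $\tau'$ batches. Let $\mu'$ be the law of $Y'$ given $(P,s_r,\tau',s^*)$.
\item Define $\Gamma\in\{-1,0,1\}^{r^2\times r^2}$ as follows. If $\mu'$ is not rich, let $\Gamma=0$. Otherwise let $B$ be a maximal free set for $\mu'$. For $i\in B$ let $\Gamma\chi_i=\chi_i$. For $i\notin B$, maximality gives a period $v$ supported in $B\cup\{i\}$ with $v_i=1$, and we let $\Gamma\chi_i=\chi_i-v$. All choices here are fixed functions of $\mu'$.
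\end{enumerate}
The sketching matrix is $M=\Gamma R$. It has at most $c+1$ nonzero rows, and we keep only those. Its entries lie in $[-r,r]$, since each column of $R$ has $\ell_1$-norm at most $r$.

For $w\in\Z^{r^2}$, let $\Phi(w)$ be the output of the program when the run in step 3 is completed by the batch of $-P(w)$. If this vector does not fit in the last batch, let $\Phi(w)$ be a fixed default answer. The function $\Phi$ is determined by $(P,\tau',s^*)$. The decoder outputs
$$
\Phi(u_0+Y'+Mx).
$$

\paragraph{Correctness.}
We compare both the sketch and the program with the intermediate answer
\begin{equation}\label{eq:mid}
\Phi(u_0+Y'+Rx).
\end{equation}

We start with the sketch. Condition on $x$, on steps 1 and 2, and on $(\tau',s^*)$. This fixes $R,\Gamma,\Phi$ and $u_0$, and $Y'$ has law $\mu'$. If $\mu'$ is rich, every $\chi_i-\Gamma\chi_i$ is a period. Then $Rx-Mx$ is a sum of at most $\|Rx\|_1\le kr$ periods. By Lemma~\ref{lem:period}, $\mu'$ is rich except with probability $\eta$. So, jointly with $x$, the output of the sketch is within distance $\eta+kr\eta\le\eps/4$ of~\eqref{eq:mid}.

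We turn to the program. Fix $x$, $P$, and a function $h$ which is injective on the support of $x$. Modify the records of the null run by replacing $z_{h(e)}$ with $z_{h(e)}+x_eg_e$, for each $e$ in the support. This changes $u_0$ to $u_0+Rx$ and leaves the states unchanged. Thus~\eqref{eq:mid} is obtained from the modified records by the same random procedure, namely the second phase, that produces the output of the program from the records of the real stream. It remains to compare these two sequences of records.

Both are chains. For the modified records this holds because $g_e$ is sampled using only the record of slot $h(e)$ and the state before it. The two kernels agree in null slots. In slot $t=h(e)$, the real kernel is $\kappa_t(s,P,e,x_e)$. The modified kernel draws a record from $\kappa_t(s,P)$, draws $g_e$ given this record, and shifts $z$ by $x_eg_e$. Had the record been drawn from $\kappa_t(s,P,e,0)$, the result would be the law in Claim~\ref{cl:shift}. The distance between the kernels is therefore at most
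$$
\beta_t(s,P,e)=\Delta\big(\kappa_t(s,P,e,0),\kappa_t(s,P)\big)+\phi_t(s,P,e)+k\eta+k/r.
$$
By Lemma~\ref{lem:chain}, the distance between the sequences is at most
$$
\sum_{e:\,x_e\ne0}\E\,\beta_{h(e)}\big(s_{h(e)-1},P,e\big),
$$
where the states are those of the null run.

Now average over $x$, $h$ and $P$. The terms are nonnegative, so we may include the functions $h$ that are not injective. The null run is independent of $(x,h)$. By~\eqref{eq:nu} and Claims~\ref{cl:mask} and~\ref{cl:fail}, the average is at most
$$
k\left(2\sqrt{\frac cr}+\eta+\frac{c+1}{r+1}+k\eta+\frac kr\right)
\le2k\sqrt{\frac cr}+\frac{3k^2(c+1)}r\le\frac\eps4.
$$
The event that $h$ is not injective contributes at most $k^2/r\le\eps/4$. The three errors add up to less than $\eps$, which proves Theorem~\ref{thm:main}.\qed

\section{Sketching for simple streams}\label{sec:simple}

\subsection{Model}

In this section $X\subseteq\{0,1\}^n$. An algorithm for simple streams may be undefined on other streams. We complete its transition function arbitrarily, without adding states, so that it is a program as before.

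\paragraph{Spread distributions.}
A distribution on streams is \emph{$\rho$-spread} if each item is mentioned in the stream with probability at most $\rho$. The letters of the stream may be arbitrarily correlated, and an item that is mentioned may be mentioned many times.

\paragraph{Simulation theorem.}
On spread distributions, multiplicities can be handled with no additional space.

\begin{theorem}\label{thm:dilute}
Let $L\ge2$, $\delta\in(0,1)$, $K=\lceil cL^6/\delta^2\rceil$ and $L_1=2KL^3$. Suppose that a program of space $c$ solves a problem with probability $q$ on every simple stream of length $L_1$. Let $\Sigma$ be a $\rho$-spread distribution on strict streams of length $L$ with sums in $X$. Then some program of space $c$ and length $L$ solves the problem on $\sigma\sim\Sigma$ with probability at least $q-\delta-\rho L_1^2$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:dilute}}

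\paragraph{Rewriting.}
We remove the deletions from $\sigma$ by following a fixed schedule. There are rounds $p=2,\ldots,L$. Round $p$ has steps $i=1,\ldots,p-1$, and step $i$ may change only positions $i$ and $i+1$. At the start of round $p$, the stream will be strict and will have no deletion before position $p$. This is true for $p=2$.

If letter $p$ is not a deletion, all steps of the round are \emph{idle}. If it is $-e$, then by strictness some earlier letter is $+e$. Let $i_0$ be the position of the last one. The steps $i<i_0$ are idle. The steps $i_0\le i<p-1$ move this letter to the right by the replacement
$$
(+e,b)\ \longrightarrow\ (b,+e),
$$
where $b$ is a blank or the insertion of a different item. Step $p-1$ makes the replacement
$$
(+e,-e)\ \longrightarrow\ (\blank,\blank).
$$
The first $p$ letters now contain no deletion, and the sums of all longer prefixes are unchanged. So the required property holds for the next round.

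Number the steps of all rounds $\ell=1,\ldots,\Lambda$, where $\Lambda=\binom L2$. Let $i_\ell$ and $i_\ell+1$ be the positions of step $\ell$; they do not depend on $\sigma$. Let $\sigma^0=\sigma,\sigma^1,\ldots,\sigma^\Lambda$ be the successive streams. They have the same sum, and they mention only items mentioned by $\sigma$. The stream $\sigma^\Lambda$ has no deletions, so it inserts each item at most once.

The \emph{rule} $\omega_\ell(\sigma)$ is the pair of two-letter words $(w^0,w^1)$ such that step $\ell$ replaces $w^0$ by $w^1$. For an idle step, we define both words to be $(\blank,\blank)$. In every case the two words have the same nonnegative sum. For $j<i_\ell$, let $b_{\ell,j}(\sigma)$ be letter $j$ of $\sigma^{\ell-1}$. It is also letter $j$ of $\sigma^\ell$, and it is not a deletion.

\paragraph{Dilution.}
We define a random collection $W$ of extra letters, distributed among $L$ batches. For each step $\ell$ it contains:
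\begin{enumerate}
\item[(i)] $K$ samples from the law of $\omega_\ell(\sigma)$, each with a uniform bit. The bit selects one of the two words, whose letters are placed in batches $i_\ell$ and $i_\ell+1$, respectively.
\item[(ii)] For each $j<i_\ell$, $K$ samples from the law of $b_{\ell,j}(\sigma)$, placed in batch $j$. We call these \emph{masks}.
\end{enumerate}
All samples and bits are independent of each other and of the input stream. The number of extra letters in each batch, counting blanks, is fixed. Their total is at most $\Lambda KL\le KL^3/2$.

For a stream $\xi$ of length $L$, define $\dil(\xi,W)$ as follows. Add letter $j$ of $\xi$ to batch $j$, and write the $L$ batches in order. Then write a \emph{cleanup} batch which subtracts the sum of the extra letters, padded so that the total length is $L_1$. The result has the same sum as $\xi$. Note that the cleanup batch does not depend on the bits in (i).

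Let $\Pi$ be the given program. The new program samples $W$ and computes $\Pi(\dil(\sigma,W))$. It performs batch $j$ in its $j$-th transition and the cleanup in its output function, so it has space $c$.

\begin{claim}\label{cl:legal}
The stream $\dil(\sigma^\Lambda,W)$ is simple with probability at least $1-\rho L_1^2$.
\end{claim}

\begin{proof}
Call $\sigma^\Lambda$ and each sample in $W$ a \emph{piece}. Each sample, together with its part of the cleanup, is a simple stream, and so is $\sigma^\Lambda$. It therefore suffices that no two pieces mention the same item. The pieces are independent, and each mentions any fixed item with probability at most $\rho$. In every pair of pieces, one mentions at most two items, so the pair shares an item with probability at most $2\rho$. There are at most $L_1$ pieces.
\end{proof}

\begin{claim}\label{cl:step}
For every deterministic program $\Pi$ of space $c$ and every step $\ell$, the pairs
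$$
\big(\sigma,\Pi(\dil(\sigma^{\ell-1},W))\big)\qquad\text{and}\qquad\big(\sigma,\Pi(\dil(\sigma^\ell,W))\big)
$$
are within distance $L\sqrt{c/K}$.
\end{claim}

\begin{proof}
Put $i=i_\ell$. Fix the part of $W$ that belongs to the other steps, and call it the \emph{background}. What remains random is $\sigma$, the masks of step $\ell$, and its sampled rules $\omega^1,\ldots,\omega^K$ with their bits.

Consider the following experiment, for a state $s$ and rules $\omega^0,\ldots,\omega^K$. Choose a uniform bit for each of the $K+1$ rules. Run $\Pi$ from $s$ on batches $i$ and $i+1$, filled with the background and the selected words. Let $F(s,\omega^0,\ldots,\omega^K)\in[0,1]$ be the distance between the laws of the resulting state under the two values of the bit of $\omega^0$.

For fixed $s$ and fixed rules, apply Lemma~\ref{lem:hide} to the $K+1$ bits. For a uniform bit, the distance in that lemma is half the distance between the two conditional laws of the state. The batches depend only on the multiset of selected words. So if the rules are independent samples from the law of $\omega_\ell(\sigma)$, symmetry gives
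\begin{equation}\label{eq:bit}
\E\,F(s,\omega^0,\ldots,\omega^K)\le2\sqrt{c/K}\qquad\text{for every fixed }s.
\end{equation}

Now let $s$ be the state before batch $i$. It is the same in the two runs of the claim, and it is a function of $\sigma$ and the masks. Condition on $\sigma$, the masks and $\omega^1,\ldots,\omega^K$, so that only the bits are random. If step $\ell$ is idle for $\sigma$, the two runs coincide. Otherwise their states after batch $i+1$ are at distance $F(s,\omega_\ell(\sigma),\omega^1,\ldots,\omega^K)$. The rest of the stream, including the cleanup, is the same in both runs and does not depend on the bits. The distance in the claim is therefore at most
\begin{equation}\label{eq:F}
\E\,F\big(s,\omega_\ell(\sigma),\omega^1,\ldots,\omega^K\big).
\end{equation}

To use~\eqref{eq:bit} we need $s$ to be almost independent of $\sigma$. For $j<i$, let $\lambda_j(v,b)$ be the law, over the masks, of the state after batch $j$, when the batch is entered in state $v$ and the input letter is $b$. Let $\lambda_j(v)$ be its average over $b$ drawn from the law of $b_{\ell,j}(\sigma)$. Such a letter and the $K$ masks in batch $j$ are independent and identically distributed, and the batch is symmetric in them. By Lemma~\ref{lem:hide}, for every fixed $v$,
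$$
\E_\sigma\Delta\big(\lambda_j(v,b_{\ell,j}(\sigma)),\lambda_j(v)\big)\le\sqrt{c/K}.
$$
Let $\bar s$ be the last state of the chain with kernels $\lambda_1(\cdot),\ldots,\lambda_{i-1}(\cdot)$. This chain does not depend on $\sigma$. For each $\sigma$, apply Lemma~\ref{lem:chain} with it as the first chain, and then average over $\sigma$. We obtain
$$
\Delta\big((\sigma,s),(\sigma,\bar s)\big)\le(i-1)\sqrt{c/K}.
$$
The rules $\omega^1,\ldots,\omega^K$ are independent of $(\sigma,s)$. Replacing $s$ by $\bar s$ in~\eqref{eq:F} and applying~\eqref{eq:bit} bounds that expression by $(i+1)\sqrt{c/K}\le L\sqrt{c/K}$.
\end{proof}

The stream $\dil(\sigma^\Lambda,W)$ is independent of the randomness of $\Pi$. By Claim~\ref{cl:legal}, the output of $\Pi$ on it is valid for the sum of $\sigma$ with probability at least $q-\rho L_1^2$. By Claim~\ref{cl:step}, replacing $\sigma^\Lambda$ with $\sigma^0$ changes this probability by at most
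$$
\Lambda L\sqrt{c/K}\le L^3\sqrt{c/K}\le\delta.
$$
This proves Theorem~\ref{thm:dilute}.\qed

\subsection{Proofs of Theorem~\ref{thm:simple} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Let $L=L(k,c,\eps/2)$ be as in Theorem~\ref{thm:main}. Let $L_1$ be as in Theorem~\ref{thm:dilute} with $\delta=\eps/4$, and set $L^*=\lceil4LL_1^2/\eps\rceil$.

Let $\Sigma_0$ be any distribution on strict streams of length $L$ with sums in $X$. Let $\Sigma$ be the law of $\pi\sigma$, where $\sigma\sim\Sigma_0$ and $\pi\in G$ is uniform and independent. The image of an item under $\pi$ is uniform in its orbit, so $\Sigma$ is $(L/L^*)$-spread. Theorem~\ref{thm:dilute} gives a program of space $c$ with success probability at least $q-\eps/2$ on $\Sigma$. To obtain the same guarantee on $\Sigma_0$, sample $\pi$, apply it to each letter, run this program, and convert its answer.

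There are finitely many streams and deterministic programs. By the minimax theorem, a single program of space $c$ succeeds with probability at least $q-\eps/2$ on every strict stream of length $L$ with sum in $X$. Theorem~\ref{thm:main} now gives the sketch.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Choose $C$ so that $N=n^C$ satisfies $\binom N2\ge L^*(k,c,0.1)$ for all $n\ge2$ and $k,c\le n^2$. Let $c=S(N,m)$. If $c>n^2$, the identity matrix is a suitable sketch. Otherwise consider the problem on $N$-vertex graphs with at most $m$ edges. It has weight $m$, and the relabelings of the vertices act transitively on the $\binom N2$ pairs. Apply Theorem~\ref{thm:simple}, and keep the columns indexed by pairs of the first $n$ vertices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Suppose that $c$ bits suffice. A constant number of repetitions raises the success probability of an algorithm or of a sketch to any desired constant. Corollary~\ref{cor:graph}, with $n=O(m)$, gives a sketch of $O(c\log m)$ bits. The bound of~\cite{KKP18} then gives $c\log m=\Omega(m/T^{1/\alpha})$.
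\end{proof}

\begin{remark}\label{rem:needed}
The orbits in Theorem~\ref{thm:simple} have to be polynomially large. By~\cite[Theorem 8]{KP20}, there is a problem on $\{0,1\}^k$ which takes $O(\log k)$ bits on streams whose prefixes lie in $\{0,1\}^k$, and whose linear sketches need $\widetilde\Omega(k^{1/3})$ bits. Take $Z=\lceil k^{1/4}\rceil$ disjoint copies of its universe, with the promise that the input is supported in one copy. This problem is invariant under cyclic shifts of the copies, whose orbits have size $Z$. Running the algorithm and a counter on each copy takes $O(Z\log k)$ bits, so the conclusion of the theorem fails.

The length in Theorem~\ref{thm:sparse} also has to exceed $k$ by a polynomial factor in general. By~\cite[Theorem 11]{KP20}, bounded-degree graphs with $k$ edges and $\Theta(k)$ triangles can be distinguished from triangle-free ones with $\widetilde O(k^{1/4})$ bits on streams of length $k^{9/8}$. Linear sketches for this problem need $\Omega(k^{1/3})$ bits~\cite{KKP18}.
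\end{remark}

\section{Sketching modulo $p$}\label{sec:modp}

We prove Theorem~\ref{thm:modp}. Identify each input with an integer representative of $\ell_1$-norm at most $k$. Follow the proof of Theorem~\ref{thm:main} with one change. In the last batch of the second phase, and in the definition of $\Phi$, replace $-P(w)$ by
$$
-\big(P(w)\bmod p\big),
$$
where residues are taken in $\{0,\ldots,p-1\}$.

In the real stream $P(u+Y')$ is nonnegative, so reducing it does not lengthen the batch or destroy strictness. The sum of the stream is congruent to $x$ modulo $p$, so the program is still correct with probability at least $q$.

The analysis used two facts about $\Phi$: it is determined by $(P,\tau',s^*)$, and the output on the real stream is $\Phi(u+Y')$. Both remain true. In addition, $\Phi(w)$ now depends only on $w\bmod p$. Hence the decoder $\Phi(u_0+Y'+Mx)$ needs only $Mx\bmod p$, which consists of at most $c+1$ linear functions of the input over $\Z_p$.\qed

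\end{document}
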